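# OPTIMAL SAFETY MARGINS FOR CREATOR EXPOSURE UNDER DEPENDENT SERVING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommendation plan can satisfy concentration ceilings and per-user entropy floors while the exposure actually served violates them. The existing certificate for this problem protects $J$ adaptively planned windows of $N$ single-item requests, at failure probability $\delta$, with margins of order $\sqrt{\log(J/\delta)/N}$. In this paper, we reduce the margins to $O(\log(J/\delta)/N)$ for concentration and $O(\log(NJ/\delta)/N)$ for entropy, and allow slates of any length. Our sampler correlates its decisions but serves every request with exactly its planned probabilities. The guarantee holds for almost every request law, and for every request law at almost every choice of creator-specific ceilings. One instance-dependent constant covers all plans, so the scores may evolve arbitrarily between windows. We also give a computable certificate for every instance. A six-creator example shows that the common margin $\log(NJ/\delta)/N$ has optimal order among online samplers that preserve the plan, and that the exceptional request laws cannot be removed.

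## 1 INTRODUCTION

Recommendation platforms plan exposure as a probability distribution and deliver it one request at a time. Limits on creator dominance and guarantees of variety apply to what is delivered. A plan must therefore keep some distance from its targets, and that distance costs utility.

Anonymous (2026) study this gap for the Constrained Welfare Occupancy Program (CWOP), which imposes share caps, a ceiling on the Herfindahl–Hirschman index (HHI), and per-type entropy floors. Their Theorem 1 certifies adaptively chosen single-item plans with margins whose leading terms decay as $N^{-1/2}$. Their Proposition 2 shows that independent sampling needs this order at a cap. They leave guarantees for dependent sampling open.

The **Compensated Quota Sampler (CQS)** provides such a guarantee. It removes sampling noise with randomized quotas, and it offsets fluctuations in the request mix by adjusting later decisions. The adjustments have mean zero, so the plan's serving probabilities and expected score are unchanged. The main difficulty is uniformity: feedback can produce plans with many nearly binding targets and arbitrarily small probabilities, which leave little room to adjust.

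Our contributions are:

- We prove that, outside a null set of instances, margins of order $\log(NJ/\delta)/N$ protect every plan and every slate length across adaptive windows (Theorem 1). The plans need no nondegeneracy condition or exploration floor.
- We give explicit margins for every instance (Theorem 2). Even without compensation, they eliminate the square-root term for entropy and retain only between-type variance for caps and HHI.
- We prove a matching lower bound for all online samplers that preserve the plan, and exhibit a request law at which order $N^{-1/2}$ remains necessary (Proposition 2).

**Related work.** The model and the entropy decomposition used below come from Anonymous (2026). Kletti et al. (2022) deliver a ranking distribution for a repeated query by balanced schedules, and Brantley et al. (2024) steer rankings toward long-term targets. Our quota sequences are those of Gölz et al. (2022), who build on Gandhi et al. (2006). Our acceptance rule is systematic sampling (Madow, 1949).

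Spreading past deviations over the remaining horizon, at geometrically spaced updates, is an idea from revenue management (Jasin & Kumar, 2012; Jasin, 2014). With finitely many types and linear constraints, constant expected regret against the hindsight optimum is possible without nondegeneracy (Bumpensanti & Wang, 2020; Vera & Banerjee, 2021; Li & Zhang, 2026). Ma et al. (2025) obtain logarithmic regret with nonlinear regularizers under growth and nondegeneracy conditions. Those results optimize a given objective and are free to change the serving probabilities. We deliver a prescribed plan under nonlinear targets, with a bound that is uniform over plans.

Our genericity argument is a version of the Sard theorem for asymptotic critical values in tame geometry (Kurdyka et al., 2000; Ioffe, 2007). It uses a derivative estimate familiar from o-minimal parametrization (Pila & Wilkie, 2006).

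## 2 Preliminaries and Problem Formulation

### 2.1 Plans, Exposure, and Slack

There are $C$ creators and $U$ request types with known probabilities $q_u>0$. Type $u$ has $K_u\ge2$ candidates and a finite nonempty set $\mathcal A_u$ of slates. Slate $a$ has an exposure vector $z_{u,a}$, which is a probability vector on those candidates. This covers all slate lengths and normalized position weights.

A *plan* $x$ assigns a distribution $x_u$ on $\mathcal A_u$ to each type. We write $P_u$ for its support, and sums over $a$ run over $P_u$. Planned exposure and expected score are

$$S_u=\sum_a x_{u,a}z_{u,a},\qquad R=\sum_u q_uS_u,\qquad W(x)=\sum_{u,a}q_ux_{u,a}r_{u,a}.$$

The targets are ceilings $\eta,\kappa_c\in(0,1]$ and a floor $h_0\ge0$. CWOP takes all $\kappa_c$ equal. With $H$ denoting entropy in nats, the *slacks* are

$$s_H=\eta-\|R\|_2^2,\qquad s_c=\kappa_c-R_c,\qquad s_u=H(S_u)-h_0.$$

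A plan is *strictly feasible* if every slack is positive. An *instance* consists of the exposure vectors, the request law, and the targets. It does not include the scores $r$.

### 2.2 Faithful Serving

Before each of $J$ windows, the platform chooses a plan using the history so far. Given that history, the types $u_1,\dots,u_N$ are i.i.d. with law $q$. An *online sampler* selects $a_t$ using the history, $u_1,\dots,u_t$, and private randomness independent of the types. It is *faithful* if

$$\Pr(a_t=a\mid u_t=u,\ \text{history before the window})=x_{u,a}\qquad\text{for all }t,u,a.$$

Independent sampling is faithful. Every faithful sampler has expected score $W(x)$ per request.

Let $N_u$ count the requests of type $u$. Let $\widehat R$ average $z_{u_t,a_t}$ over the window, and let $\widehat S_u$ average it over requests of type $u$. The window is *safe* if every $N_u$ is positive and

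$$\|\widehat R\|_2^2\le\eta,\qquad \widehat R_c\le\kappa_c\ \ \forall c,\qquad H(\widehat S_u)\ge h_0\ \ \forall u.$$

## 3 CQS: Compensation and Rounding

### 3.1 Why Are Quotas Not Enough?

Take two equally likely types with planned exposures $(0.9,0.1)$ and $(0.1,0.9)$. Even if both menus are delivered perfectly, the first creator's share is $0.5+0.8(N_1/N-0.5)$, which fluctuates at order $N^{-1/2}$. Canceling this fluctuation requires changing a menu, and that changes its entropy. The corrections must therefore be designed for all targets together.

A *response* for $x$ is an array $T_{u,a}(v)$, indexed by $a\in P_u$ and types $v$, such that

$$\sum_vq_vT_{u,a}(v)=0,\qquad \sum_aT_{u,a}(v)=0.$$

An arrival of type $v$ asks for $q_uT_{u,a}(v)$ additional servings of $a$ to type $u$, where a negative value asks for fewer. The remaining first-order effects on aggregate exposure and on entropy loss are

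$$G(v)=S_v-R+\sum_{u,a}q_uT_{u,a}(v)z_{u,a},\qquad \Gamma_u(v)=\sum_aT_{u,a}(v)\langle z_{u,a},\log S_u\rangle .$$

Coordinates with $S_{u,c}=0$ are omitted from the inner product. Both $G$ and $\Gamma_u$ have mean zero under $q$.

### 3.2 Responses for Every Feasible Plan

Call an instance **regular** if there is a finite $M$ such that every strictly feasible plan has a response satisfying, for all indices,

$$|T_{u,a}(v)|\le Mx_{u,a}^{3/4},\quad |G_c(v)|\le M\sqrt{s_c},\quad |2\langle R,G(v)\rangle|\le M\sqrt{s_H},\quad |\Gamma_u(v)|\le M\sqrt{s_u}. \tag{1}$$

Such a response makes little use of rare slates and leaves little noise in nearly binding targets.

**Proposition 1 (Almost every instance is regular).** *Fix the exposure vectors and $h_0$.*

*(i) For every choice of ceilings, the instance is regular for all $q$ outside a nowhere dense Lebesgue-null subset of the simplex.*

*(ii) For every $q$, the instance is regular for all $(\eta,\kappa_1,\dots,\kappa_C)$ outside a nowhere dense Lebesgue-null subset of $(0,1)^{C+1}$.*

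Part (i) includes CWOP's common cap. By part (ii), arbitrarily small independent, uniformly distributed reductions of the ceilings make any instance regular almost surely. Appendix B gives the proof.

### 3.3 Serving a Plan and Its Response

For each type, fix a most likely slate $a_u^*$, called the *pivot*, and put $\rho_u=x_{u,a_u^*}\ge1/|\mathcal A_u|$. Let $\mathcal E_u$ contain the pairs $e=(u,a)$ with $a\ne a_u^*$ and $T_e\not\equiv0$, and let $\mathcal E=\bigcup_u\mathcal E_u$. Given $\delta\in(0,1)$, define

$$\ell=\log\frac{8J(C+U+|\mathcal E|)}{\delta},\qquad \gamma_e=q_u\|T_e\|_\infty+\rho_ux_e,\qquad \tau_e=\frac{26\,\ell\,\gamma_e^2}{\rho_uq_ux_e}.$$

**Lemma 1 (Mean-zero compensation).** *For each $e\in\mathcal E_u$ there are explicit functions $\theta_{t,e}$ of $u_1,\dots,u_{t-1}$ with $\theta_{1,e}=0$, $\mathbb E\theta_{t,e}=0$, and $\sum_{t<N}|\theta_{t+1,e}-\theta_{t,e}|\le\rho_u$ on every path. With probability at least $1-6\exp(-\ell)$, the sum $X_e=\sum_t\mathbf 1\{u_t=u\}x_e\theta_{t,e}$ satisfies*

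$$\Big|X_e-q_u\sum_tT_e(u_t)\Big|\le\tau_e. \tag{2}$$

Define proposal probabilities $w_e=(1+\rho_u)x_e$ for $e\in\mathcal E_u$ and $w_{u,a}=x_{u,a}$ for the other nonpivot slates. The pivot receives the remainder, which is at least $1-(1+\rho_u)(1-\rho_u)>0$. CQS serves a window as follows.

1. Independently for each type, draw a sequence of $N$ proposals. Each position has law $w_u$, and in every prefix of length $n$ the count of each $a$ differs from $nw_{u,a}$ by less than one. Appendix A.2 constructs these sequences.
2. For each $e\in\mathcal E$, start a counter at an independent uniform point of $[0,1)$.
3. When type $u$ arrives at time $t$, read its next proposal $a$. If $(u,a)\notin\mathcal E$, serve $a$.
4. If $e=(u,a)\in\mathcal E$, add $\alpha_{t,e}=(1+\theta_{t,e})/(1+\rho_u)\in[0,1]$ to its counter. Serve $a$ if the integer part increases, and serve the pivot otherwise.

Write $\zeta_e=z_{u,a}-z_{u,a_u^*}$ for $e=(u,a)$.

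**Lemma 2 (Faithfulness and bounded rounding error).** *CQS is faithful, and on every path*

$$\sum_{t:u_t=u}(z_{u,a_t}-S_u)=\sum_{e\in\mathcal E_u}(X_e+D_e)\zeta_e+\sum_aF_{u,a}z_{u,a}, \tag{3}$$

*where $|D_e|\le3$ and $|F_{u,a}|<1$. Given the type sequence, the vectors $F_u$ are independent and have mean zero.*

Both lemmas are proved in Appendix A.

## 4 Adaptive Serving and Utility Cost

### 4.1 Finite-Window Guarantees

**Theorem 1 (Logarithmic margins under adaptive replanning).** *Every regular instance, and hence almost every instance in either sense of Proposition 1, has a finite constant $A$ with the following property. Let $N,J\ge1$ and $\delta\in(0,1)$. Suppose that the plan of each window, chosen arbitrarily from the preceding history, satisfies*

$$s_H,\ s_c\ \ge\ \frac{A\log(3J/\delta)}{N},\qquad s_u\ \ge\ \frac{A\log(3NJ/\delta)}{N}\qquad\text{for all }c,u. \tag{4}$$

*Then CQS, using responses that satisfy (1), is faithful. With probability at least $1-\delta$, all $J$ windows are safe and their pooled exposure meets the targets. The constant $A$ does not depend on $N$, $J$, $\delta$, the scores, or the plans.*

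This follows from a certificate that does not require regularity. For a function $f$ of the type, put

$$\mathsf B(f)=\sqrt{2N\ell\operatorname{Var}_qf}+\tfrac23\ell\|f\|_\infty .$$

Let $\omega_K(t)=t\log(K-1)+h_2(t)$ for $t\le1-1/K$ and $\omega_K(t)=\log K$ otherwise, where $h_2$ is binary entropy. Write $\lambda_e=\langle\zeta_e,\log S_u\rangle$ and $n_u=Nq_u-\sqrt{2Nq_u\ell}$. Let $\mathbf 1_c$ be the $c$th unit vector.

**Theorem 2 (Computable certificate).** *Take any instance, plan, and response with all $n_u\ge1$. For $\varphi\in\mathbb R^C$, define*

$$m(\varphi)=\frac1N\Bigg[\mathsf B(\langle\varphi,G\rangle)+\sum_{e\in\mathcal E}(\tau_e+3)|\langle\varphi,\zeta_e\rangle|+\sqrt{2\ell\sum_u\Big(\sum_a|\langle\varphi,z_{u,a}\rangle|\Big)^2}\Bigg],$$

*and set*

$$\begin{aligned}
m_c&=m(\mathbf 1_c),\qquad m_H=2m(R)+\sum_cm_c^2,\\
m_u&=\omega_{K_u}\!\Big(\frac{|P_u|+6|\mathcal E_u|}{2n_u}\Big)+\frac{q_u\mathsf B(\Gamma_u)+\sum_{e\in\mathcal E_u}\tau_e|\lambda_e|}{n_u}+\sum_{e\in\mathcal E_u}\frac{(q_u\mathsf B(T_e)+\tau_e)^2}{\rho_ux_en_u^2}.
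\end{aligned}\tag{5}$$

*If $s_c\ge m_c$, $s_H\ge m_H$, and $s_u\ge m_u$ for all $c,u$, then CQS produces a safe window with probability at least $1-\delta/J$, conditional on any preceding history.*

**Proof idea.** Lemmas 1 and 2 reduce the first-order error in each target to an i.i.d. sum governed by $G$ or $\Gamma_u$. The second-order errors are a squared norm for HHI and a chi-square divergence for entropy. Under (1), the margin for target $i$ is at most a constant times $\sqrt{s_i\ell/N}+\ell/N$, plus $\log N/N$ for entropy. The square-root term thus shrinks with the slack, and slack of order $\ell/N$ absorbs it. The exponent $3/4$ keeps these estimates uniform as probabilities approach zero (Appendix C).

**Computing a certified plan.** For a fixed plan, minimizing $M$ subject to (1) is a linear program. Its solution can be checked against (5), so certification never requires the value of $A$. Theorem 1 ensures that the check succeeds once (4) holds.

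**The certificate without compensation.** The response $T=0$ is available in every instance. For single-item serving it gives

$$m_c\le\sqrt{\frac{2\ell}{N}\Big[R_c(1-R_c)-\sum_uq_uS_{u,c}(1-S_{u,c})\Big]}+\frac{2\ell/3+\sqrt{2U\ell}}{N},\qquad m_u\le\omega_{K_u}\!\Big(\frac{K_u}{2n_u}\Big).$$

The cap variance in Anonymous (2026) is $R_c(1-R_c)$, and the HHI variance loses its within-type part in the same way. The entropy margin is $O(K_u\log(2n_u)/n_u)$ for every plan.

Their Last.fm design has 128 equally likely types, $C=256$, $K_u=64$, $N=10^5$, $J=20$, and $\delta=0.05$. At these values our entropy margin is about $0.41$ nats, against about $0.84$ for the branch they use. Our logarithm and lower-order concentration terms can exceed theirs. Both certificates spend $\delta/J$ per window, so a platform may choose between them before each window.

### 4.2 Why the Margin Cannot Be Smaller

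Let $m^*(N,J,\delta)$ be the infimum of those $m$ for which the following holds. Every plan with all slacks at least $m$, when used in all $J$ windows, has a faithful online sampler that makes them all safe with probability at least $1-\delta$.

Consider single-item serving with two types and six creators. Type 1 has candidates $\{1,2,3\}$, and type 2 has all six. The targets are $\kappa_c=1/4$, $\eta=1/2$, and $h_0=\log2$.

**Proposition 2 (Optimal order and an exceptional law).** *In this example, let $\delta\le1/4$.*

*(i) For each $q_1\in(0,1/2)$ there are $c_0,N_0>0$ such that $m^*\ge c_0\log(NJ/\delta)/N$ whenever $N\ge N_0$ and $\log(J/\delta)\le c_0N$.*

*(ii) For $q_1=1/2$, we have $m^*\ge1/(160\sqrt N)$ for all sufficiently large $N$.*

*Proof.* Every plan below respects the caps, so $\|R\|_2^2\le\max_cR_c\le1/4$ and $s_H\ge1/4$.

*Part (i), when $J/\delta\ge N^2$.* Put

$$k=\Big\lfloor\frac{\log(J/(2N\delta))}{\log(1/q_1)}\Big\rfloor,\qquad m=\frac{k}{24N}.$$

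For small $c_0$ and large $N$, we have $8\le k\le N/2$. Since $J/(N\delta)\ge(NJ/\delta)^{1/3}$, the integer $k$ is at least a positive constant times $\log(NJ/\delta)$.

Let $x_1$ be uniform. Set $x_{2,c}=(1/4-m-q_1/3)/q_2$ for $c\le3$ and $x_{2,c}=(1/12+m)/q_2$ for $c>3$. The planned shares are $1/4-m$ and $1/12+m$, and both entropies are at least $\log3$. All slacks are therefore at least $m$.

Condition on any history, and let $\varepsilon$ be the probability that the next window is unsafe. Let $V$ count servings of creators 1–3 during its first $N-k$ requests. Faithfulness gives

$$\mathbb EV=(N-k)(3/4-3m)\ge3N/4-7k/8.$$

If $V>3N/4-k$ and the last $k$ requests all have type 1, some cap fails. These events are independent because the sampler is online. Hence $\Pr(V>3N/4-k)\le\varepsilon q_1^{-k}$, and

$$\mathbb EV\le3N/4-k+N\varepsilon q_1^{-k}.$$

The two bounds give $\varepsilon\ge q_1^k/N\ge2\delta/J$. All windows are thus safe with probability at most $\exp(-2\delta)<1-\delta$, so $m^*\ge m$.

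*Part (i), when $J/\delta<N^2$.* Let $x_1=((1-y)/2,(1-y)/2,y)$, and let $x_2$ be uniform on $\{3,4,5,6\}$. The entropy slack of type 1 is $h_2(y)-y\log2\ge y\log(1/(2y))$. The other slacks stay bounded away from zero as $y\to0$. With $y=1/(4N)$, all slacks are eventually at least $\log(2N)/(4N)\ge\log(NJ/\delta)/(12N)$.

Let $V'$ count servings of creator 3 to type 1. Faithfulness gives $\mathbb EV'=Nq_1y\le1/8$. If $V'=0$ and $N_1$ is odd, then $H(\widehat S_1)<\log2$. Since $\Pr(N_1\text{ is odd})\to1/2$, the first window fails with probability at least $3/8-o(1)>1/4$.

*Part (ii).* Use the same plan with $y=1/(40\sqrt N)$. Its smallest slack is eventually $y/4$, attained at the first two caps. Those caps require $N_1-V'\le N/2$. Markov's inequality gives $\Pr(V'\ge\sqrt N/8)\le1/10$. By the central limit theorem, $\Pr(N_1\ge N/2+\sqrt N/8)$ tends to $1-\Phi(1/4)>0.4$, where $\Phi$ is the standard normal cdf. The first window eventually fails with probability above $1/4$. □

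Together with Theorem 1, this gives $m^*=\Theta(\log(NJ/\delta)/N)$ in the stated range for almost every $q_1<1/2$. Strictly feasible plans also exist at $q_1=1/2$, so Slater's condition cannot replace regularity.

### 4.3 Utility Cost of Faithful Safety

**Corollary 1 (Utility budget).** *In a regular instance, let $x^0$ have all slacks at least $\delta_0>0$, and suppose that*

$$\vartheta=\frac{A\log(3NJ/\delta)}{N\delta_0}\le1.$$

*For any scores, let $W_c^*$ be the best score under the original targets. The plans satisfying (4) form a convex set, and their best expected served score is at least $W_c^*-\vartheta\,(W_c^*-W(x^0))$.*

The proof is the witness mixture of Anonymous (2026), applied to the new margins (Appendix C.3). For a fixed instance, their Lemma 1 has a mixing weight of order $\log N\sqrt{\log(J/\delta)/N}$.

## 5 Conclusion

For almost every instance, correlated serving reduces the common safety margin to order $\log(NJ/\delta)/N$ without changing any request's planned probabilities. The bound is uniform over plans, and its order cannot be improved in general. We retain the assumption of i.i.d. requests with a known law. The constant $A$ is not explicit and may be large for big catalogs or near exceptional instances, so Theorem 2 is the bound to evaluate at a given window size.

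## A Sampler Guarantees and Proofs

All probabilities are conditional on the history before the window. We use the maximal Azuma–Hoeffding inequality (Hoeffding, 1963). If $\xi_1,\dots,\xi_n$ are martingale differences with $|\xi_t|\le b_t$ for constants $b_t$, then for $\lambda>0$,

$$\Pr\Big(\max_{i\le n}\Big|\sum_{t\le i}\xi_t\Big|>\sqrt{2\lambda\textstyle\sum_tb_t^2}\Big)\le2\exp(-\lambda). \tag{6}$$

### A.1 Proof of Lemma 1

*Construction.* Fix $e=(u,a)$. Abbreviate $\rho=\rho_u$, $\gamma=\gamma_e$, and $d=q_ux_e$, and put

$$k=\big\lceil324\,\ell\gamma^2/(\rho d)^2\big\rceil .$$

Since $\gamma\ge\rho d$ and $\ell\ge1$, we have $k\le325\,\ell\gamma^2/(\rho d)^2$. Partition $\{1,\dots,N\}$ by intersecting it with

$$I_*=(N-k,N],\qquad I_j=(N-2^{j+1}k,\ N-2^jk],\quad j\ge0.$$

A nonempty block $I_j$ has at most $2^jk$ requests, and exactly $2^jk$ requests follow it. Start with $\theta=0$, hold $\theta$ constant within each block, and define

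$$\xi_t=q_uT_e(u_t)-x_e\theta_t\big(\mathbf 1\{u_t=u\}-q_u\big).$$

These are martingale differences, and $|\xi_t|\le\gamma$ whenever $|\theta_t|\le\rho$.

Within $I_j$, accumulate the $\xi_t$ until the block ends or the absolute value of the sum first exceeds $\beta_j=\gamma\sqrt{2^{j+1}k(\ell+j)}$. Call the stopped sum $Z_j$, including the term that crosses the threshold. At the end of the block, add $Z_j/(2^jkd)$ to $\theta$.

*Variation and mean.* Proceed through the blocks in time order. As long as $|\theta|\le\rho$, we have $|Z_j|\le\beta_j+\gamma\le2\beta_j$. The accumulated variation is therefore at most

$$\sum_{j\ge0}\frac{2\beta_j}{2^jkd}\le\frac{2\sqrt2\,\gamma\sqrt\ell}{d\sqrt k}\sum_{j\ge0}2^{-j/2}\sqrt{1+j}\le\frac{18\gamma\sqrt\ell}{d\sqrt k}\le\rho .$$

Here Cauchy–Schwarz bounds the last series by $(1-2^{-1/2})^{-3/2}<6.31$. By induction, $|\theta|\le\rho$ throughout and the variation bound holds on every path. Optional stopping gives $\mathbb EZ_j=0$, and hence $\mathbb E\theta_t=0$.

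*Tracking.* By (6), the threshold in $I_j$ is crossed with probability at most $2\exp(-\ell-j)$. If no threshold is crossed, then $d\sum_t\theta_t=\sum_jZ_j=\sum_{t\notin I_*}\xi_t$. Consequently

$$q_u\sum_tT_e(u_t)-X_e=\sum_t\xi_t-d\sum_t\theta_t=\sum_{t\in I_*}\xi_t .$$

Outside probability $2\exp(-\ell)$, the last sum has absolute value at most $\gamma\sqrt{2k\ell}\le\sqrt{650}\,\ell\gamma^2/(\rho d)\le\tau_e$. The failure probabilities total less than $6\exp(-\ell)$. □

### A.2 Proof of Lemma 2

*Proposal sequences.* Their existence is due to Gölz et al. (2022); we include a flow argument for real weights. Fix a type. Give each position $n\le N$ one unit of supply and an arc with bounds $[0,1]$ to each node $(n,a)$. Join $(n,a)$ to $(n+1,a)$ by an arc with bounds $[\lfloor nw_{u,a}\rfloor,\lceil nw_{u,a}\rceil]$, and merge the nodes $(N+1,a)$ into a sink.

Sending $w_{u,a}$ and $nw_{u,a}$ along these two kinds of arcs is a feasible flow. The supplies and bounds are integers, so this flow is a convex combination of integral flows. Each integral flow specifies a sequence with the required prefix counts. Drawing from the combination gives each position the law $w_u$.

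*Faithfulness.* Given the types and proposals, the fractional part of each counter is uniform at every time. A proposal of $e\in\mathcal E$ is thus accepted with probability $\alpha_{t,e}$. Given only the type sequence, with $u_t=u$, the pair $e\in\mathcal E_u$ is served with probability

$$w_e\alpha_{t,e}=x_e(1+\theta_{t,e}). \tag{7}$$

The variable $\theta_{t,e}$ has mean zero and is independent of $u_t$, so averaging gives $x_e$. The other nonpivot slates have their planned probabilities by construction. The pivot takes the remaining probability.

*Rounding error.* Let $F_{u,a}(t)$ be the number of proposals of $a$ to type $u$ through time $t$, minus $w_{u,a}$ times the number of type-$u$ requests through $t$. Put $F_{u,a}=F_{u,a}(N)$. The proposal sequences give $|F_{u,a}(t)|<1$ and $\sum_aF_{u,a}=0$, as well as the stated conditional independence and mean.

For $e\in\mathcal E_u$, the number of servings differs by less than one from the total added to its counter. That total is

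$$N_ux_e+X_e+F_e-\sum_t(1-\alpha_{t,e})\big(F_e(t)-F_e(t-1)\big).$$

Summation by parts bounds the absolute value of the last sum by $1+\sum_{t<N}|\alpha_{t+1,e}-\alpha_{t,e}|\le2$. So $e$ is served $N_ux_e+X_e+F_e+D_e$ times, with $|D_e|\le3$. Every other nonpivot slate is served $N_ux_{u,a}+F_{u,a}$ times. The counts sum to $N_u$, which determines the pivot's count and gives (3). □

## B Generic Regularity

### B.1 Background on Definable Sets

A set or function is *definable* if it is described by a first-order formula over $(\mathbb R,+,\cdot,<,\exp)$ with real constants. This structure is o-minimal (Wilkie, 1996). We use three consequences (van den Dries, 1998, Chapters 3, 4, 6, and 7).

- **Choice.** A definable family of nonempty sets has a definable selection.
- **Cell decomposition.** Given finitely many definable sets and functions, Euclidean space has a finite cylindrical decomposition into $C^2$ cells. Each given set is a union of cells, and each given function is $C^2$ on every cell in its domain.
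- **Dimension.** A definable set with empty interior is nowhere dense and Lebesgue null.

Call $Q'\times(0,\epsilon')$ a *base box* if $Q'$ is a nonempty open box and $\epsilon'>0$. Whenever a base box is a union of cells of a cylindrical decomposition, one of those cells contains a base box. Indeed, over an open cell in $Q'$, the lowest cell of the base box is a band $\{0<\epsilon<g(p)\}$ with $g$ continuous and positive. It suffices to restrict $p$ to a small box.

### B.2 Proof of Proposition 1

If $U=1$, the response $T=0$ has $G=0$ and $\Gamma_u=0$, so every instance is regular. Assume $U\ge2$. Let the parameter be $p=(q_1,\dots,q_{U-1})$ in part (i) and $p=(\eta,\kappa_1,\dots,\kappa_C)$ in part (ii). It ranges over a bounded open definable set $Q\subset\mathbb R^k$.

Fix a support pattern $P=(P_u)$, and let $\mathcal X_P$ be the relatively open set of plans with exactly that support. Each $S_{u,c}$ is either positive throughout $\mathcal X_P$ or identically zero there. Hence all slacks $s_i(p,x)$ are bounded, smooth, and definable on $Q\times\mathcal X_P$.

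Call a strictly feasible pair $(p,x)$ *$M$-good* if for each $j\le k$ there is a vector $y^j$ tangent to $\mathcal X_P$ with

$$|y^j_{u,a}|\le Mx_{u,a}^{3/4},\qquad \big|\partial_{p_j}s_i+D_xs_i[y^j]\big|\le M\sqrt{s_i}\qquad\text{for all }u,a,i. \tag{8}$$

Let $\mathcal N_P$ contain those $p$ such that, for every $\epsilon\in(0,1)$, some strictly feasible $x\in\mathcal X_P$ makes $(p,x)$ fail to be $(1/\epsilon)$-good. This set is definable.

*The set $\mathcal N_P$ has empty interior.* Suppose it contains an open box. By choice, there is a definable map $x(p,\epsilon)\in\mathcal X_P$ on a base box such that $(p,x(p,\epsilon))$ is strictly feasible and not $(1/\epsilon)$-good. Consider the finitely many positive functions

$$x_{u,a}(p,\epsilon)^{1/4}\quad(a\in P_u),\qquad s_i\big(p,x(p,\epsilon)\big)^{1/2}.$$

They share a finite upper bound $b$. By cell decomposition, we can shrink the base box so that $x$, and hence each of these functions $f$, is $C^2$. Shrinking again, we can arrange that each $\partial_{p_j}^2f$ is everywhere positive, everywhere negative, or identically zero.

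Write the resulting box as $Q'\times(0,\epsilon')$. Choose $p^*$ and $r>0$ with $p^*+[-r,r]^k\subset Q'$. For every $\epsilon<\epsilon'$, each $f(\cdot,\epsilon)$ is convex or concave along each coordinate segment through $p^*$. Its derivative at $p^*$ lies between the two adjacent secant slopes, so

$$|\partial_{p_j}f(p^*,\epsilon)|\le b/r.$$

By the chain rule, the vectors $y^j=\partial_{p_j}x(p^*,\epsilon)$ satisfy (8) with $M=4b/r$. This contradicts the selection once $1/\epsilon\ge4b/r$.

There are finitely many support patterns, so $\bigcup_P\mathcal N_P$ is nowhere dense and null. For each $p$ outside this union, a single $M$ makes every strictly feasible plan $M$-good.

*Constructing the response.* Fix such a $p$ and a strictly feasible plan. For each type $v$, define a direction $\dot p(v)\in\mathbb R^k$ as follows.

- In part (i), take $\dot p_j(v)=\mathbf 1\{v=j\}-q_j$.
- In part (ii), take $\dot\kappa_c(v)=-(S_{v,c}-R_c)$ and $\dot\eta(v)=-2\langle R,S_v-R\rangle$.

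In both cases the entries have absolute value at most 2 and mean zero under $q$, and

$$D_ps_c[\dot p(v)]=-(S_{v,c}-R_c),\qquad D_ps_H[\dot p(v)]=-2\langle R,S_v-R\rangle,\qquad D_ps_u[\dot p(v)]=0.$$

Then $T(v)=\sum_j\dot p_j(v)y^j$ is a response. The derivatives of $s_c$, $s_H$, and $s_u$ along $(\dot p(v),T(v))$ are $-G_c(v)$, $-2\langle R,G(v)\rangle$, and $-\Gamma_u(v)$. Thus (8) yields (1) with constant $2kM$. □

## C Adaptive Serving: Proofs

### C.1 Proof of Theorem 2

*Good event.* For mean-zero $f$, Bernstein's inequality gives $|\sum_tf(u_t)|\le\mathsf B(f)$ outside probability $2\exp(-\ell)$. The Chernoff bound gives $N_u\ge n_u$ outside probability $\exp(-\ell)$ (Boucheron et al., 2013). We impose the following events.

- For each $\varphi\in\{\mathbf 1_1,\dots,\mathbf 1_C,R\}$, Bernstein's bound holds for $\langle\varphi,G\rangle$. In addition, $|\sum_{u,a}F_{u,a}\langle\varphi,z_{u,a}\rangle|$ is at most the last term in the brackets defining $m(\varphi)$. By (6), applied across types given the type sequence, this second requirement fails with probability at most $2\exp(-\ell)$.
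- For each $u$, we have $N_u\ge n_u$, and Bernstein's bound holds for $\Gamma_u$.
- For each $e\in\mathcal E$, inequality (2) holds, and Bernstein's bound holds for $T_e$.

The total failure probability is at most $[4(C+1)+3U+8|\mathcal E|]\exp(-\ell)\le\delta/J$.

*Maximum share and HHI.* The row sums of $T$ vanish, so $\sum_aT_{u,a}(v)z_{u,a}=\sum_{e\in\mathcal E_u}T_e(v)\zeta_e$. Summing (3) over types gives

$$N(\widehat R-R)=\sum_tG(u_t)+\sum_u\sum_{e\in\mathcal E_u}\Big(X_e-q_u\sum_tT_e(u_t)+D_e\Big)\zeta_e+\sum_{u,a}F_{u,a}z_{u,a}.$$

On the good event, $|\langle\varphi,\widehat R-R\rangle|\le m(\varphi)$ for each listed $\varphi$. Therefore $|\widehat R_c-R_c|\le m_c$, and

$$\|\widehat R\|_2^2-\|R\|_2^2=2\langle R,\widehat R-R\rangle+\|\widehat R-R\|_2^2\le m_H.$$

*Per-type entropy, fractional part.* Let $\bar x_u$ be the average, over type-$u$ requests, of their serving laws given the type sequence. It is a distribution on $P_u$. By (7), it differs from $x_u$ by $X_e/N_u$ at each $e\in\mathcal E_u$ and by $-\sum_eX_e/N_u$ at the pivot. Here and below, sums over $e$ run over $\mathcal E_u$. Its exposure is $\bar S_u=S_u+N_u^{-1}\sum_eX_e\zeta_e$, and

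$$H(S_u)-H(\bar S_u)=\langle\bar S_u-S_u,\log S_u\rangle+\mathrm{KL}(\bar S_u\|S_u).$$

The linear term equals $N_u^{-1}\sum_eX_e\lambda_e$. Since $\Gamma_u=\sum_eT_e\lambda_e$, inequality (2) bounds it by the second term of $m_u$ in (5).

For the divergence, data processing and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(\bar S_u\|S_u)\le\chi^2(\bar x_u\|x_u)=\frac1{N_u^2}\Big[\sum_e\frac{X_e^2}{x_e}+\frac{(\sum_eX_e)^2}{\rho_u}\Big]\le\frac1{\rho_uN_u^2}\sum_e\frac{X_e^2}{x_e}.$$

The last step uses Cauchy–Schwarz and $\sum_ex_e\le1-\rho_u$. Since $|X_e|\le q_u\mathsf B(T_e)+\tau_e$, this is at most the third term of $m_u$.

*Per-type entropy, rounding part.* By (3) and $\|\zeta_e\|_1\le2$,

$$\tfrac12\|\widehat S_u-\bar S_u\|_1\le\frac{|P_u|+6|\mathcal E_u|}{2n_u}.$$

Two distributions on $K$ points at total variation distance at most $t$ have entropies within $\omega_K(t)$ of each other (Audenaert, 2007). This supplies the first term of $m_u$, so $H(\widehat S_u)\ge H(S_u)-m_u$. Every slack covers its margin, and the window is safe. □

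### C.2 Proof of Theorem 1

Write $\ell_0=\log(3J/\delta)$. The symbol $\lesssim$ hides constants that depend only on the instance, including its constant $M$. In particular, $\ell_0\le\ell\lesssim\ell_0$.

Take a plan satisfying (4) and a response satisfying (1). By definable choice, the response can be selected measurably from the plan. Since $s_c\le1$, condition (4) forces $N\ge A\ell_0$. For large $A$ we thus have $\ell\le Nq_u/8$ and $n_u\ge Nq_u/2\ge1$ for every $u$. It follows that $\mathsf B(f)\le3\|f\|_\infty\sqrt{N\ell}$.

*Small probabilities.* From (1) and $\rho_u\ge1/|\mathcal A_u|$,

$$\gamma_e\lesssim x_e^{3/4},\qquad \tau_e\lesssim\ell\,x_e^{1/2},\qquad \mathsf B(T_e)\lesssim x_e^{3/4}\sqrt{N\ell}.$$

The inequality $S_{u,c}\ge x_{u,a}z_{u,a,c}$ gives $0\le-\langle z_{u,a},\log S_u\rangle\le\log(C/x_{u,a})$. The pivot has the largest probability, so $|\lambda_e|\le\log(C/x_e)$. Hence, uniformly in $x_e\in(0,1]$,

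$$\tau_e|\lambda_e|\lesssim\ell,\qquad \frac{(q_u\mathsf B(T_e)+\tau_e)^2}{\rho_ux_en_u^2}\lesssim\frac{N\ell+\ell^2}{N^2}\lesssim\frac\ell N .$$

*Margins.* Substituting these estimates and (1) into Theorem 2 gives

$$m_c\lesssim\sqrt{s_c\ell/N}+\ell/N.$$

In particular $\sum_cm_c^2\lesssim\ell/N$, and therefore

$$m_H\lesssim\sqrt{s_H\ell/N}+\ell/N.$$

The argument of $\omega_{K_u}$ in (5) lies between $1/(2N)$ and a constant times $1/N$, and it is at most one for large $A$. The bound $\omega_K(t)\le t(1+\log(K/t))$ for $0<t\le1$ gives

$$m_u\lesssim\sqrt{s_u\ell/N}+(\ell+\log N)/N.$$

For any constant $b$, we have $b\sqrt{s\ell/N}\le s/2+b^2\ell/(2N)$. So there is an instance constant $A_1$ with

$$m_c\le\frac{s_c}2+\frac{A_1\ell_0}N,\qquad m_H\le\frac{s_H}2+\frac{A_1\ell_0}N,\qquad m_u\le\frac{s_u}2+\frac{A_1(\ell_0+\log N)}N .$$

If also $A\ge2A_1$, condition (4) implies the hypotheses of Theorem 2.

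*Adaptive windows.* Each window fails with conditional probability at most $\delta/J$, whatever its history. A union bound makes all $J$ windows safe with probability at least $1-\delta$. The pooled aggregate exposure and each pooled per-type exposure are convex combinations of their window values. The targets define convex sets, so they also hold after pooling. Faithfulness is Lemma 2. □

### C.3 Proof of Corollary 1

Every slack is concave in $x$, so (4) defines a convex set. Let $x^*$ attain $W_c^*$. All slacks of $(1-\vartheta)x^*+\vartheta x^0$ are at least $\vartheta\delta_0=A\log(3NJ/\delta)/N$, so this plan satisfies (4). Its planned score is $W_c^*-\vartheta(W_c^*-W(x^0))$. By faithfulness, this is also its expected served score. □
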